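# A Universal Critical Temperature for Generalization and Memorization in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that minimizes its training loss exactly reproduces its training set, so its ability to generalize depends on the training algorithm. Existing algorithm-dependent bounds show that enough noise in the updates prevents overfitting. They need bounded or subgaussian losses, and they do not say how much noise is enough. We determine this amount. With $n$ samples and a weight $w(t)$ on noise level $t$, the critical inverse temperature of Langevin training is $\beta_c=n/(4\sup_t w(t))$.

For $\beta<\beta_c$, every architecture satisfies a dimension-free oracle inequality of order $1/n$ on every data distribution with a second moment, with no tail assumption on the loss. For $\beta>\beta_c$, the equilibrium of training can memorize. As the smallest noise level vanishes, every network able both to interpolate the data and to represent a regular score switches to memorization at exactly $\beta_c$. For a single attention layer, the generated distribution converges to the data distribution when $\beta<\beta_c$, and consists of copies of training points when $\beta>\beta_c$. The threshold is also sharp in high dimension and for every continuous noise schedule.

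## 1 Introduction

Score-based generative models (SGMs) produce samples by reversing a process that gradually turns data into Gaussian noise [HJA20, SSK+21]. The reverse drift involves the scores of the noised data distribution. These are learned by minimizing a denoising loss over $n$ training points [Vin11].

Convergence theory reduces the quality of the samples to the error $\varepsilon_{\rm s}(\theta)$ of the learned score [CDS25]. Dupuis, Shariatian, Haddouche, Durmus and Simsekli [DSH+25] asked how this error depends on the training algorithm. They write
$$\varepsilon_{\rm s}(\theta)=\mathscr L_{\rm ESM}(\theta)+\widehat\Delta+\mathscr G(\theta).\tag{1}$$
Here $\mathscr L_{\rm ESM}$ is the squared distance to the empirical score, $\widehat\Delta$ does not depend on $\theta$, and $\mathscr G$ is the generalization gap of the denoising loss. For stochastic gradient Langevin dynamics (SGLD) at inverse temperature $\beta$, they bound $\mathscr G$ by $\sqrt{\beta/n}$ times a subgaussian constant and a factor built from gradient norms, following [MWZZ18]. They leave open whether the subgaussian assumption holds and how the noise schedule enters.

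Other algorithm-dependent analyses use stability [FRDD25] or refine the link between score error and sample quality [DFH+26]. For general Langevin diffusions, [HWV+25] give a time-uniform bound of order $\sqrt{\beta L_0/n}$, where $L_0$ is the initial loss. In an SGM, $L_0$ grows with the dimension. All these results give sufficient conditions.

Transitions to memorization have been located for the exact empirical score [BBDM24] and for restricted Bayesian denoisers [HKG26]. They have also been studied in particular trained models, in terms of capacity [BPMD25], step size [WMBB25] or training time [BUBM25, LCP+26]. This leaves a basic question: at which temperature does training stop generalizing, and does the answer depend on the network or on the data?

Our answer draws on Bayesian statistics. Posteriors that raise the likelihood to a power below one are consistent under a prior mass condition alone [WH01, Zha06, BPY19], whereas the ordinary posterior need not be [BSW99]. The underlying exponential moment bound is called the central condition [vEGM+15]. The effect of the regularization strength on two-part codes for classification is determined in [ZS25]. For one particular schedule, the denoising loss is a variational bound on the log-likelihood [SDME21, HLC21], a link used statistically in [CKMM25]. We take these ideas as given. We add the central condition for every schedule with its exact constant, and the proof that this constant is where networks start to memorize.

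**Contributions.** Let $\beta_c=n/(4\|w\|_\infty)$, where $w$ weights the noise levels in the loss.

- **Generalization for $\beta<\beta_c$.** In Section 3, the free energy of any learning algorithm bounds its generation error and the information in its weights. No dimension, Lipschitz constant or tail parameter appears. This gives an oracle inequality for Langevin training, and an SGLD bound without the subgaussian assumption.
- **The same threshold for all interpolating networks.** In Section 4.1, the normalized training loss jumps from one to zero at $\beta_c$ for every network satisfying two qualitative conditions. Section 4.2 shows that $\beta_c$ is sharp for high-dimensional data at a fixed smallest noise level, up to an explicit correction.
- **From convergence to copying.** In Section 4.3, one attention layer with a Gaussian prior learns every distribution of finite Fisher information when $\beta<\beta_c$. When $\beta>\beta_c$, it outputs training points.
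- **The role of the noise schedule.** Section 4.4 shows that $\|w\|_\infty$ is the exact constant for every continuous schedule.

**Notation.** We write $\gamma^d$ for the standard Gaussian law, and $\phi_v$ for the density of $\mathrm N(0,v\mathrm I_d)$. We identify measures with their densities and set $\rho(f)=\int f\,d\rho$. Differential entropy, mutual information and total variation are $\mathrm H$, $I$ and $\mathrm{TV}$. The relative Fisher information is $\mathscr I(m|m')=\int\|\nabla\log(m/m')\|^2dm$. For $\alpha\in(0,1)$, the Rényi divergence is $\mathrm R_\alpha(m|m')=\frac1{\alpha-1}\log\int m^\alpha m'^{1-\alpha}$. It satisfies data processing, tends to $\mathrm{KL}(m|m')$ as $\alpha\to1$, and is at least $2\alpha\mathrm{TV}^2$ [vEH14].

## 2 Background on score-based models and tempered training

**Forward and backward process.** Let $dX_t=-X_t\,dt+\sqrt2\,d\mathrm B_t$ be the Ornstein–Uhlenbeck process started from the data distribution $\mu$. Its semigroup is $P_t$, and $X^z_t$ denotes the process started from $z$. Put $p_t=\mu P_t$ and $\sigma_t^2=1-e^{-2t}$. The true and conditional scores are
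$$s(t,x)=2\nabla\log\frac{p_t}{\gamma^d}(x),\qquad s^z(t,x)=\frac{2e^{-t}(z-e^{-t}x)}{\sigma_t^2}.$$
They satisfy $s(t,X_t)=\mathbb E[s^{X_0}(t,X_t)\mid X_t]$.

Fix $0<h<T$. On $[0,T-h]$, the reversal $\overleftarrow X_t=X_{T-t}$ solves [HP86]
$$d\overleftarrow X_t=\{-\overleftarrow X_t+s(T-t,\overleftarrow X_t)\}\,dt+\sqrt2\,d\mathrm B_t,\qquad\overleftarrow X_0\sim p_T,\tag{2}$$
for another Brownian motion, again written $\mathrm B$. The generated distribution $\nu_\theta$ is the law at time $T-h$ when $s$ is replaced by a network $s_\theta$ and $p_T$ by $\gamma^d$.

**Score estimation.** Given a weight $w\ge0$ on $[h,T]$ and a dataset $\mathbf Z=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$, define
$$\ell(\theta,z)=\int_h^T\mathbb E\|(s_\theta-s^z)(t,X_t^z)\|^2\,w(t)\,dt,\qquad\mathscr L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,Z_i).$$
The function $w$ accounts for both the sampling of noise levels and their weighting. We write $\star$ in place of $\theta$ for the true score. The excess training loss, the score error and the generalization gap are
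$$\widehat{\mathscr E}(\theta)=\mathscr L(\theta)-\mathscr L(\star),\qquad\varepsilon_{\rm s}(\theta)=\mathbb E\int_h^T\|(s_\theta-s)(t,X_t)\|^2w(t)\,dt,\qquad\mathscr G(\theta)=\mu(\ell(\theta,\cdot))-\mathscr L(\theta).$$
For fixed $\theta$, $\mathbb E\widehat{\mathscr E}(\theta)=\varepsilon_{\rm s}(\theta)$. In the notation of (1), $\widehat{\mathscr E}$ equals $\mathscr L_{\rm ESM}+\widehat\Delta$ up to a centered term that does not depend on $\theta$.

We call $w\equiv1/4$ the *likelihood weighting*. For it, Girsanov's theorem gives
$$\mathrm{KL}(p_h|\nu_\theta)\le\mathrm{KL}(p_T|\gamma^d)+\varepsilon_{\rm s}(\theta).\tag{3}$$

The following standing assumption makes these objects well defined. None of its constants other than $\|w\|_\infty$ enters a bound.

**Assumption 2.1.** The law $\mu$ has a finite second moment, and $0<\|w\|_\infty<\infty$. The map $(\theta,t,x)\mapsto s_\theta(t,x)$ is measurable. For each $\theta$, $s_\theta(\cdot,0)$ is bounded and $s_\theta(t,\cdot)$ is Lipschitz, uniformly in $t\in[h,T]$.

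**Tempered training.** A learning algorithm is described by the law $\rho$ of its output given $\mathbf Z$. A prior $\pi$ is any data-independent law on the parameters. We define the free energy and the Gibbs measure by
$$\mathscr F_\beta(\rho)=\rho(\widehat{\mathscr E})+\frac{\mathrm{KL}(\rho|\pi)}\beta,\qquad\rho_\beta\propto e^{-\beta\mathscr L}\pi.$$
They are related by
$$\mathscr F_\beta(\rho)=\mathscr F_\beta(\rho_\beta)+\mathrm{KL}(\rho|\rho_\beta)/\beta.\tag{4}$$
For $\pi=\mathrm N(0,(\lambda\beta)^{-1}\mathrm I)$, the Gibbs measure is the equilibrium of Langevin training with weight decay $\lambda$:
$$d\theta_r=-(\nabla\mathscr L(\theta_r)+\lambda\theta_r)\,dr+\sqrt{2/\beta}\,d\mathrm B_r.$$
Throughout the paper,
$$\beta_c=\frac n{4\|w\|_\infty},\qquad b=\frac\beta{\beta_c}.$$
Thus $\beta_c=n$ for the likelihood weighting. For the uniform probability on $[h,T]$, the continuous version of the schedule in [DSH+25], $\beta_c=n(T-h)/4$.

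**Exact architectures.** We call an architecture *exact* if each $s_\theta$ is the score of a law $m_\theta$ with a finite second moment. For two such laws, de Bruijn's identity reads [Ver10]
$$\mathrm{KL}(mP_t|m'P_t)=\int_t^\infty\mathscr I(mP_r|m'P_r)\,dr.\tag{5}$$
In Sections 4.2 and 4.3 we use exact architectures with the likelihood weighting and $T=\infty$. Then
$$\nu_\theta=m_\theta P_h,\qquad\ell(\theta,z)=\mathrm{KL}(\delta_zP_h|\nu_\theta),\qquad\varepsilon_{\rm s}(\theta)=\mathrm{KL}(p_h|\nu_\theta).\tag{6}$$

## 3 Towards guarantees without tail assumptions

This section treats $\beta\le\beta_c$. Section 3.1 bounds the errors of any algorithm by its free energy, and Section 3.2 evaluates the free energy of specific algorithms. Proofs are in Appendix A.

### 3.1 A key inequality

Nothing prevents a network from being arbitrarily wrong on a set too small to be seen in training. We therefore use a softly truncated score error,
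$$\bar\varepsilon_\beta(\theta)=-\frac n\beta\log\mathbb E\exp\Big(-\frac\beta n\int_h^T\|(s_\theta-s)(t,X_t)\|^2w(t)\,dt\Big).$$

**Lemma 3.1.** Let $b\in(0,1]$ and $\Delta(\theta,z)=\ell(\theta,z)-\ell(\star,z)$. For every $\theta$,
$$\int e^{-\frac\beta n\Delta(\theta,z)}\,d\mu(z)\le\exp\Big(-(1-\sqrt b)\frac\beta n\bar\varepsilon_\beta(\theta)\Big)\le1.\tag{7}$$
For the likelihood weighting and $b<1$, with $\iota(z)=\mathbb E\log\frac{p_T}{\gamma^d}(X_T^z)$,
$$\int e^{-b\Delta(\theta,z)-b\iota(z)}\,d\mu(z)\le\exp\big(-b\,\mathrm R_{1-b}(p_h|\nu_\theta)\big).\tag{8}$$

The reason is that the noise in the denoising targets, integrated over noise levels, is the conditional expectation of a Brownian integral. A first consequence is a fixed price, in information, for overfitting.

**Theorem 3.1.** With probability at least $1-\delta$, simultaneously for all $\rho$,
$$-\rho(\widehat{\mathscr E})\le\frac{\mathrm{KL}(\rho|\pi)+\log(1/\delta)}{\beta_c}.$$
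Moreover, every learning algorithm satisfies $-\mathbb E\rho(\widehat{\mathscr E})\le I(\theta;\mathbf Z)/\beta_c$.

One nat stored in the weights thus buys at most $1/\beta_c$ of training loss below that of the true score. The free energy charges $1/\beta$ for it. When $\beta<\beta_c$, overfitting costs more than it gains.

**Theorem 3.2.** Let $\beta<\beta_c$. For every architecture, prior and learning algorithm,
$$\text{(i)}\quad I(\theta;\mathbf Z)\le\mathbb E\,\mathrm{KL}(\rho|\pi)\le\frac{\beta\,\mathbb E\mathscr F_\beta(\rho)}{1-b},\qquad\qquad\text{(ii)}\quad\mathbb E\rho(\bar\varepsilon_\beta)\le\frac{\mathbb E\mathscr F_\beta(\rho)}{1-\sqrt b}.$$
For the likelihood weighting and $\theta\sim\rho$, also
$$\text{(iii)}\quad\mathbb E\,\mathrm R_{1-b}(p_h|\nu_\theta)\le\mathrm{KL}(p_T|\gamma^d)+\mathbb E\mathscr F_\beta(\rho).$$

Part (iii) has the form of (3), with the same leading constant. The population score error is replaced by the quantity that training minimizes, and the temperature sets the order of the divergence.

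**Remark 3.1.** If $w\ge w_0>0$, then
$$\mathrm{TV}(p_h,\nu_\theta)\le\mathrm{TV}(p_T,\gamma^d)+\sqrt{2\bar\varepsilon_\beta(\theta)/w_0},$$
so (ii) controls generation for general schedules. If the integral in the definition of $\bar\varepsilon_\beta$ is at most $M$ almost surely, then $\varepsilon_{\rm s}\le(1+\beta M/n)\,\bar\varepsilon_\beta$.

**Remark 3.2.** Theorem 3.1 and parts (i) and (iii) of Theorem 3.2 also hold in the setting (6), with no initialization term and no Lipschitz condition.

### 3.2 Quantifying the influence of the learning algorithm

Define the oracle error of an architecture by
$$\mathrm{Opt}_\beta=\inf_{\rho_0}\Big\{\rho_0(\varepsilon_{\rm s})+\frac{\mathrm{KL}(\rho_0|\pi)}\beta\Big\},$$
where $\rho_0$ ranges over data-independent laws.

**Corollary 3.1.** We have $\mathbb E\mathscr F_\beta(\rho_\beta)\le\mathrm{Opt}_\beta$. Next, let $\rho_r$ be the law at any time $r$ of a Markov dynamics that leaves $\rho_\beta$ invariant and starts from a data-independent law $\rho_0$. Then
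$$\mathbb E\mathscr F_\beta(\rho_r)\le\min\Big\{\rho_0(\varepsilon_{\rm s})+\frac{\mathrm{KL}(\rho_0|\pi)}\beta,\ \ \mathrm{Opt}_\beta+\frac{\mathbb E\,\mathrm{KL}(\rho_r|\rho_\beta)}\beta\Big\}.$$

This covers the Langevin diffusion and its Metropolis-adjusted discretizations. The monotonicity behind the first bound was brought to generalization theory in [HWV+25].

For example, take the likelihood weighting and suppose that $\pi(\varepsilon_{\rm s}\le\epsilon)\ge e^{-k}$. At equilibrium, for every $b<1$,
$$\mathbb E\,\mathrm R_{1-b}(p_h|\nu_\theta)\le\mathrm{KL}(p_T|\gamma^d)+\epsilon+\frac k{bn}.\tag{9}$$
This holds however many memorizing networks the architecture also contains.

**Corollary 3.2.** Consider SGLD with any $\beta>0$ and a data-independent initialization:
$$\theta_{k+1}=(1-\lambda\eta_k)\theta_k-\eta_k\widehat g_k+\sqrt{2\eta_k/\beta}\,G_k,$$
where $\widehat g_k$ are stochastic gradients and $G_k$ are standard Gaussian. For the likelihood weighting,
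$$\mathbb E\,\mathrm R_{1/2}(p_h|\nu_{\theta_K})\le\mathrm{KL}(p_T|\gamma^d)+\mathbb E\widehat{\mathscr E}(\theta_K)+\frac\beta{2n}\sum_{k<K}\eta_k\,\mathbb E\|\widehat g_k\|^2.$$

Compared with the SGLD bound of [DSH+25], the subgaussian constant has disappeared, and the last term has order $1/n$ instead of $1/\sqrt n$. The error is measured in Rényi divergence instead of KL.

Theorem 3.2 also applies to ADAM, or any other optimizer, run with Gaussian weight noise of variance $\varsigma^2$ and the penalty $\frac\lambda2\|\theta\|^2$. Take $\rho=\mathrm N(\theta,\varsigma^2\mathrm I)$ and $\pi=\mathrm N(0,\varsigma^2\mathrm I)$. The training objective is then $\mathscr F_\beta(\rho)+\mathscr L(\star)$ with $\beta=1/(\lambda\varsigma^2)$.

## 4 Locating the onset of memorization

We now show that $\beta_c$ is a true transition point. Sections 4.1–4.3 use the likelihood weighting, so $\beta_c=n$. They also use the Fisher information condition of [CDS25, DSH+25]. Proofs are in Appendix B.

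**Assumption 4.1.** $\mathscr I(\mu|\gamma^d)\le Ad$ for some $A\ge1$.

### 4.1 Interpolating networks and the influence of the architecture

Consider a network defined for all $t\in(0,T]$. Its denoiser $D_\theta$ is given by
$$s_\theta(t,x)=2e^{-t}\big(D_\theta(t,x)-e^{-t}x\big)/\sigma_t^2.$$

**Assumption 4.2.** The prior has a positive continuous density on $\mathbb R^p$, and the following hold.

(a) *The network can be regular.* On a set $\Theta_0$ with $\pi(\Theta_0)>0$, we have $\|s_\theta(t,x)\|\le C(1+\|x\|)$ for all $t$ and $x$.

(b) *The network can interpolate.* For almost every dataset there is $\theta^*$ with the following properties.

- $D$ extends to a $C^1$ function near each point $(\theta^*,0,Z_i)$.
- $D_{\theta^*}(0,Z_i)=Z_i$ and $\nabla_xD_{\theta^*}(0,Z_i)=0$ for every $i$.
- The map $\theta\mapsto(D_\theta(0,Z_i))_{i\le n}$ has a surjective differential at $\theta^*$.
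- For $\theta$ near $\theta^*$, $D_\theta$ grows at most linearly in $x$, uniformly in $\theta$ and $t$.

As an example, take
$$s_\theta(t,x)=\frac{2e^{-t}(f_\theta(x)-e^{-t}x)}{\sigma_t^2+\tau^2},\qquad\tau=\max(\theta_0,0),$$
where $\tau$ is a trainable bandwidth and $f_\theta$ is a two-layer ReLU network of width at least $2n$. Condition (a) holds on bounded subsets of $\{\theta_0>1\}$. For (b), take $\theta_0<0$, so that $D_\theta=f_\theta$. Project the data on a generic line and place two knots before each point. This gives a staircase equal to $Z_i$ near $Z_i$, with a feature matrix of rank $n$.

**Theorem 4.1.** Suppose Assumptions 4.1 and 4.2 hold. Fix $n$, $T$ and $b$, let $h\to0$, and put $\Lambda=\frac d2\log\frac1h$. Then $\mathscr L(\star)/\Lambda\to1$ and, in probability,
$$\Big(\frac{\rho_\beta(\mathscr L)}\Lambda,\ \frac{\mathrm{KL}(\rho_\beta|\pi)}{n\Lambda}\Big)\longrightarrow\begin{cases}(1,0)&\text{if }\beta<\beta_c,\\(0,1)&\text{if }\beta>\beta_c.\end{cases}$$
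The first limit also holds uniformly in training time for the dynamics of Corollary 3.1 started from $\pi(\cdot|\Theta_0)$. In the second case, for $\theta\sim\rho_\beta$, the law $\nu_\theta$ gives mass $h^{o(1)}$ in probability to the ball of radius $3\sqrt{dh}$ around each training point.

Under $\mu$, these balls have mass $O(h^{d/2})$. Depth, width, activation function and prior scale have no effect on the location of the transition.

### 4.2 High-dimensional data at a fixed noise level

In high dimension the threshold is nearly sharp before $h$ goes to zero.

**Theorem 4.2.** Suppose Assumption 4.1 holds, and let
$$\xi=e(A+2)(e^{2h}-1)+\frac{2\log(2n)}d.$$
There are an exact architecture and a prior, depending on $\mu$ and $n$, such that for $\theta\sim\rho_\beta$:

(i) If $b<1$, then
$$\mathbb E\,\mathrm R_{1-b}(p_h|\nu_\theta)\le\frac{\log2}{bn},\qquad I(\theta;\mathbf Z)\le\frac{\log2}{1-b}.$$

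(ii) If $b>1$, then
$$\mathbb E\mathscr G(\theta)\ge\frac d2\Big(1-\frac1b-\xi\Big),\qquad I(\theta;\mathbf Z)\ge\frac{nd}2\Big(1-\frac1b-\xi\Big).$$

When $h$ is small and $\log n\ll d$, the information in the weights therefore passes from a constant to order $nd$ as $\beta$ crosses a small neighbourhood of $\beta_c$.

### 4.3 From convergence to copying in an attention layer

Both phases can be seen in the samples of one network that does not depend on $\mu$. Let $\theta=(\theta_0,a,c)\in\mathbb R\times\mathbb R^n\times(\mathbb R^d)^n$ have a standard Gaussian prior, and set
$$m_\theta=\sum_{k=1}^n\alpha_k\,\mathrm N(c_k,\tau^2\mathrm I_d),\qquad\alpha=\mathrm{softmax}(a),\qquad\tau=\max(\theta_0,0).$$
The score of $m_\theta$ is a softmax attention layer with keys $c_k$ and a skip connection. Similar denoisers are studied in [BPMD25].

Define
$$\omega=\frac12\log\frac1{e^{2h}-1}-\frac{\log n}d,\qquad r=\sqrt d\,n^{-1/d}e^{-\omega/2}.$$
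A large $\omega$ means that the smallest noise level is fine compared with the spacing of the data. We call a point a *copy* if it lies within distance $2r$ of a training point.

**Theorem 4.3.** Suppose Assumption 4.1 holds. Let $\theta\sim\rho_\beta$ and $\widehat X\sim\nu_\theta$.

(i) If $b<1$ and $\mu$ are fixed, then $\mathbb E\,\mathrm{TV}(\mu,\nu_\theta)\to0$ as $n\to\infty$ and $h\to0$, at any relative speed.

(ii) If $b>1$ and $\omega>0$, then for a universal constant $C$,
$$\mathbb P\big(e^h\widehat X\text{ is a copy}\big)\ge1-\frac{CAb}{(b-1)\omega}.$$
A fresh sample from $\mu$ is a copy with probability at most $CA/\omega$.

The factor $e^h$ undoes the shrinkage of the forward process. For fixed $\mu$, if $n\to\infty$ and $hn^{2/d}\to0$, the model learns $\mu$ at $\beta=0.99n$ and copies its training set at $\beta=1.01n$.

### 4.4 The influence of the noise schedule

One might expect an average of $w$ to determine the threshold. However, all the information separating a training set from its population can disappear within a narrow range of noise levels.

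**Theorem 4.4.** Fix $h<T$, a continuous weight $w$, $b>1$ and $\epsilon>0$. For each $n$ there are a Gaussian mixture $\mu$ in dimension $O(n)$, a finite architecture, and a prior giving mass $1/2$ to the true score, such that as $n\to\infty$,
$$\mathrm{TV}(p_T,\gamma^d)\to0\qquad\text{and}\qquad\mathbb P\big(\mathrm{TV}(p_h,\nu_\theta)\ge1-\epsilon\big)\to1,\quad\theta\sim\rho_\beta.$$

For $b<1$ and $w>0$, the same models satisfy $\mathbb E\,\mathrm{TV}(p_h,\nu_\theta)\to0$, by Theorem 3.2(ii), Corollary 3.1 and Remark 3.1. Hence $\beta_c$ is the exact distribution-free threshold. Among continuous schedules of a given total mass, the uniform one is the unique maximizer of $\beta_c$.

## 5 Conclusion

Langevin training of diffusion models has the critical inverse temperature $\beta_c=n/(4\|w\|_\infty)$. For smaller $\beta$, the free energy controls the generation error of every architecture without tail assumptions. For larger $\beta$, storing the training set lowers the free energy, and networks that can store it efficiently do so. The threshold depends only on the sample size and the noise schedule.

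**Limitations and future works.** The results for $\beta>\beta_c$ describe equilibrium, and we do not bound the time needed to reach it. At a fixed $h$, a particular network may tolerate colder training because of limited capacity or early stopping. The bound for unadjusted SGLD grows with the number of steps, and optimizers with neither update noise nor weight noise are not covered. We use a continuous-time sampler and leave the case $\beta=\beta_c$ open.

---

Appendix A proves the results of Section 3, and Appendix B those of Section 4.

## A Omitted proofs of Section 3

### A.1 Proof of Lemma 3.1

Let $Z=X_0$ and $u=s_\theta-s$. All integrands below are evaluated along the backward path. Assumption 2.1 gives $\mathbb E\int\|u\|^2dt<\infty$.

In its own filtration, $\overleftarrow X$ solves (2). In the filtration enlarged by $Z$, it solves the same equation with $s^Z$ in place of $s$, driven by a Brownian motion $\mathrm B'$. Hence
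$$\sqrt2\,d\mathrm B=\sqrt2\,d\mathrm B'+(s^Z-s)\,dt.$$
Put $\psi=4\beta w/n$, so that $0\le\psi\le b$, and define
$$M=\frac1{\sqrt2}\int\psi\,\langle u,d\mathrm B\rangle,\qquad V=\frac14\int\psi\,\|u\|^2dt.$$
The integral of $\psi u$ against $\mathrm B'$ has mean zero given $Z$. Therefore
$$\mathbb E[M-V\mid Z]=-\frac\beta n\,\mathbb E\Big[\int w\big(\|u\|^2+2\langle u,s-s^Z\rangle\big)dt\ \Big|\ Z\Big]=-\frac\beta n\Delta(\theta,Z).\tag{10}$$
By Jensen's inequality, the left side of (7) is at most $\mathbb Ee^{M-V}$.

The quadratic variation satisfies $\frac12\langle M\rangle=\frac14\int\psi^2\|u\|^2dt\le bV$. With $q=b^{-1/2}$, it follows that
$$e^{M-V}\le\big(e^{qM-q^2\langle M\rangle/2}\big)^{\sqrt b}\,\big(e^{-V}\big)^{1-\sqrt b}.$$
The first exponential is the terminal value of a positive local martingale started from one, so its mean is at most one. Hölder's inequality gives $\mathbb Ee^{M-V}\le(\mathbb Ee^{-V})^{1-\sqrt b}$, which is (7).

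For the likelihood weighting, $\psi\equiv b$. Let $\mathbf P$ and $\mathbf Q$ be the path laws of (2) and of the sampler. Both drifts are locally Lipschitz, and $\int\|u\|^2dt$ is finite on every continuous path. By Girsanov's theorem [LS01, Chapter 7], the two laws are equivalent and
$$b\log\frac{d\mathbf Q}{d\mathbf P}=M-V-b\log\frac{p_T}{\gamma^d}(X_T).$$
By (10) and Jensen's inequality, the left side of (8) is at most
$$\mathbb E\big[(d\mathbf Q/d\mathbf P)^b\big]=\exp\big(-b\,\mathrm R_{1-b}(\mathbf P|\mathbf Q)\big).$$
Data processing to the endpoint of the path gives (8). ∎

### A.2 Proofs of Theorems 3.1 and 3.2

We use the standard change of measure argument [Zha06]. Suppose that $\int e^{f(\theta,z)}d\mu(z)\le1$ for every $\theta$, and set $\zeta=\log\pi\big(e^{\sum_if(\cdot,Z_i)}\big)$. Then $\mathbb Ee^\zeta\le1$. Hence $\mathbb E\zeta\le0$, and $\zeta\le\log(1/\delta)$ with probability at least $1-\delta$. The Donsker–Varadhan inequality gives, for every $\rho$,
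$$\rho\Big(\sum_if(\cdot,Z_i)\Big)\le\mathrm{KL}(\rho|\pi)+\zeta.\tag{11}$$

*Theorem 3.1.* By (7) at $b=1$, we may take $f=-\beta_c\Delta/n$. Then
$$-\beta_c\,\rho(\widehat{\mathscr E})\le\mathrm{KL}(\rho|\pi)+\zeta,\tag{12}$$
which is the first claim. For the second, take expectations with $\pi$ equal to the marginal law of $\theta$.

*Theorem 3.2.* Multiplying (12) by $b$ gives $(1-b)\mathrm{KL}(\rho|\pi)\le\beta\mathscr F_\beta(\rho)+b\zeta$. Taking expectations proves (i).

For (ii), apply (11) with $f=\frac\beta n\{(1-\sqrt b)\bar\varepsilon_\beta-\Delta\}$.

For (iii), apply (11) with $f=b\{\mathrm R_{1-b}(p_h|\nu_\theta)-\Delta-\iota\}$, and use $\mathbb E\iota(Z)=\mathrm{KL}(p_T|\gamma^d)$. ∎

### A.3 Proofs of the remarks and corollaries

*Remark 3.1.* With $V$ as above, $\mathbb E[1-e^{-V}]\le\beta\bar\varepsilon_\beta/n$. The bound on $\varepsilon_{\rm s}$ follows from $1-e^{-V}\ge V/(1+V)$.

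For the other bound, let $E=\frac14\int\|u\|^2dt$ and $m=\mathbb E[E\wedge1]$. We have $V\ge(4\beta w_0/n)(E\wedge1)$, and the right side lies in $[0,1]$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we get $m\le\bar\varepsilon_\beta/(2w_0)$.

Start the sampler from $p_T$, at a cost of $\mathrm{TV}(p_T,\gamma^d)$, and call its path law $\mathbf Q$. Let $\mathbf Q'$ follow $s_\theta$ until the running value of $E$ reaches one, and $s$ afterwards. Then $\mathrm{KL}(\mathbf P|\mathbf Q')=m$. The laws $\mathbf Q$ and $\mathbf Q'$ agree on $\{E<1\}$, and $\mathbf P(E\ge1)\le m$. By Pinsker's inequality, $\mathrm{TV}(\mathbf P,\mathbf Q)\le m+\sqrt{m/2}\le2\sqrt m$.

*Remark 3.2.* Under (6), $\Delta(\theta,z)=\mathbb E\log(p_h/\nu_\theta)(X_h^z)$. Jensen's inequality gives $\int e^{-b\Delta}d\mu\le\int p_h^{1-b}\nu_\theta^{\,b}$ for $b\le1$. This is (8) with $\iota=0$, and it equals one at $b=1$. The proofs of the stated results use nothing else.

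*Corollary 3.1.* For data-independent $\rho_0$, we have $\mathbb E\mathscr F_\beta(\rho_0)=\rho_0(\varepsilon_{\rm s})+\mathrm{KL}(\rho_0|\pi)/\beta$. All claims follow from (4) and the data processing inequality $\mathrm{KL}(\rho_r|\rho_\beta)\le\mathrm{KL}(\rho_0|\rho_\beta)$.

*Corollary 3.2.* Let $\pi$ be the law of $\theta_K$ when the gradients are set to zero. As in [MWZZ18], the chain rule and convexity of KL give $\mathbb E\,\mathrm{KL}(\rho|\pi)\le\frac\beta4\sum_k\eta_k\mathbb E\|\widehat g_k\|^2$. Apply Theorem 3.2(iii) with the free energy $\mathscr F_{n/2}$. ∎

## B Omitted proofs of Section 4

We record three consequences of Assumption 4.1:
$$\mathrm{KL}(\mu|\gamma^d)\le Ad,\qquad\mathbb E\|Z\|^2\le6Ad,\qquad\mathrm H(Z)\ge\frac d2\log\frac{2\pi e}{A+2}\ge-Ad.\tag{13}$$
The first follows from the Gaussian logarithmic Sobolev inequality. The second follows from the Donsker–Varadhan inequality applied to $\|z\|^2/4$. The third is Stam's inequality $\mathrm H(Z)\ge\frac d2\log(2\pi ed/J)$ [DCT91], where
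$$J=\mathbb E\|\nabla\log\mu(Z)\|^2=\mathscr I(\mu|\gamma^d)+2d-\mathbb E\|Z\|^2\le(A+2)d.$$
We also use that, by data processing, any event $N$ satisfies
$$m(N)\log\frac1{m'(N)}\le\mathrm{KL}(m|m')+\log2.\tag{14}$$

### B.1 Proof of Theorem 4.1

Constants in this proof may depend on the dataset, but not on $h$. Put
$$x(\rho)=\frac{\rho(\mathscr L)}\Lambda\ge0,\qquad y(\rho)=\frac{\mathrm{KL}(\rho|\pi)}{n\Lambda}\ge0.$$
By (4), $\rho_\beta$ minimizes $bx+y$.

**Step 1: regular scores.** The zero score has loss
$$\int_h^T\Big(e^{-2t}\|z\|^2+\frac{de^{-4t}}{\sigma_t^2}\Big)dt=\Lambda+O(1).$$
For any score $\tilde s$, Minkowski's inequality shows that $\sqrt{\mathscr L}$ differs from its value at the zero score by at most
$$\Big(\frac1{4n}\sum_i\int_0^T\mathbb E\big[\|\tilde s(t,X_t^{Z_i})\|^2\mid Z_i\big]\,dt\Big)^{1/2}.$$
This quantity is bounded on $\Theta_0$. For $\tilde s=s$, its square has mean $\int_0^T\mathscr I(p_t|\gamma^d)\,dt\le\mathrm{KL}(\mu|\gamma^d)$, so it is almost surely finite.

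Hence $\mathscr L(\star)/\Lambda\to1$, and the law $\pi(\cdot|\Theta_0)$ has $(x,y)\to(1,0)$. Theorem 3.1 now gives
$$\inf_\rho\{x(\rho)+y(\rho)\}\ge1-o_{\mathbb P}(1).\tag{15}$$

**Step 2: interpolating scores.** Fix $\epsilon>0$. Choose a small ball $U$ around $\theta^*$ such that $\|\nabla_xD_\theta(0,\cdot)\|\le\epsilon$ on a fixed neighbourhood of each $Z_i$, for all $\theta\in U$. Let
$$U_h=\{\theta\in U:\ \|D_\theta(0,Z_i)-Z_i\|\le\sqrt h\ \text{ for all }i\}.$$
By the submersion theorem, $\pi(U_h)\ge c\,h^{nd/2}$ for some $c>0$ and all small $h$.

Let $\theta\in U_h$. For $(t,x')$ near $(0,Z_i)$,
$$\|D_\theta(t,x')-Z_i\|\le\sqrt h+\epsilon\|x'-Z_i\|+Ct.$$
By Gaussian tails and linear growth, the remaining values of $(t,X_t^{Z_i})$ contribute $O(t^2)$ to the mean square. Thus, given the data,
$$\mathbb E\|D_\theta(t,X_t^{Z_i})-Z_i\|^2\le3h+6\epsilon^2d\,t+Ct^2.$$
The loss $\ell(\theta,Z_i)$ integrates the left side against $e^{-2t}/\sigma_t^4\le1/(4t^2)$. So $\mathscr L\le3\epsilon^2\Lambda+O(1)$ on $U_h$. The law $\pi(\cdot|U_h)$ therefore has $x\le3\epsilon^2+o(1)$ and $y\le1+o(1)$.

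**Step 3: the two phases.** Since $\epsilon$ is arbitrary, Steps 1 and 2 show that $bx+y\le\min(b,1)+o(1)$ at $\rho_\beta$.

If $b<1$, then (15) gives
$$(1-b)y=(bx+y)-b(x+y)\le o_{\mathbb P}(1).$$
Hence $y\to0$, and then $x\to1$. This argument applies uniformly to every law whose free energy is at most that of $\pi(\cdot|\Theta_0)$. It therefore applies at all training times.

If $b>1$, then
$$(b-1)x=(bx+y)-(x+y)\le o_{\mathbb P}(1).$$
Hence $x\to0$, and then $y\to1$.

In this last case, $\ell(\theta,Z_i)\le n\mathscr L(\theta)=o_{\mathbb P}(\Lambda)$ for $\theta\sim\rho_\beta$. Applying (3) with $\delta_{Z_i}$ in place of $\mu$ gives $\mathrm{KL}(\delta_{Z_i}P_h|\nu_\theta)=o_{\mathbb P}(\Lambda)$. For small $h$, the law $\delta_{Z_i}P_h$ gives mass at least $1/2$ to the ball of radius $3\sqrt{dh}$ around $Z_i$. Inequality (14) concludes. ∎

### B.2 Proof of Theorem 4.2

Let $v_0=e^{2h}-1$ and $v=1/(e(A+2))$. With $Z\sim\mu$ and independent standard Gaussians $G,G'$, set
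$$Y=Z+\sqrt{v_0}\,G,\qquad W=Z+\sqrt v\,G'.$$
The pair $(Z,Y)$ has the law of $(X_0,e^hX_h)$.

The parameters are $\star$, with $m_\star=\mu$, and the tuples $\theta\in(\mathbb R^d)^n$, with
$$m_\theta=\frac1n\sum_{k=1}^n\mathrm{Law}(Z\mid W=\theta_k).$$
The prior is $\pi=\frac12\delta_\star+\frac12\mathrm{Law}(W)^{\otimes n}$. Since $\mathrm{Opt}_\beta\le(\log2)/\beta$, part (i) follows from Theorem 3.2 and Corollary 3.1.

For (ii), let $\rho$ draw independent $\theta_i\sim\mathrm N(Z_i,v\mathrm I_d)$. Then $\mathbb E\,\mathrm{KL}(\rho|\pi)=\log2+nI(Z;W)$. Keeping only the $i$-th component of $m_\theta$ in the loss of $Z_i$ gives
$$\mathbb E\rho(\widehat{\mathscr E})\le\log n-I(W;Y).$$
The variables $W$ and $Y$ are independent given $Z$. Therefore
$$I(Z;W)-I(W;Y)=\mathrm H(W|Y)-\mathrm H(W|Z)\le\mathrm H(W-Y)-\mathrm H(\sqrt v\,G')\le\frac{dv_0}{2v}.$$
By (13), $I(Z;W)\ge\mathrm H(Z)-\frac d2\log(2\pi ev)\ge d/2$. Since $\rho_\beta$ minimizes the free energy,
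$$\mathbb E\rho_\beta(\widehat{\mathscr E})\le\mathbb E\mathscr F_\beta(\rho)\le-\Big(1-\frac1b\Big)I(Z;W)+\frac{dv_0}{2v}+\log(2n)\le-\frac d2\Big(1-\frac1b-\xi\Big).$$
The bound on the gap follows from $\mathbb E\rho_\beta(\mathscr G)=\mathbb E\rho_\beta(\varepsilon_{\rm s})-\mathbb E\rho_\beta(\widehat{\mathscr E})$. The bound on the information follows from Theorem 3.1. ∎

### B.3 Proof of Theorem 4.3(i)

We show that $\mathrm{Opt}_\beta\to0$, uniformly in $h$. By (6) and data processing, $\varepsilon_{\rm s}(\theta)\le\mathrm{KL}(\mu|m_\theta)$.

Fix a small $\epsilon>0$. For $\tau<1$, the density
$$q_\tau=(1-\epsilon)\,\mu*\phi_{\tau^2}+\epsilon\gamma^d$$
is a mixture of translates of $\phi_{\tau^2}$. It is at least $\epsilon\gamma^d$, and it converges almost everywhere to $(1-\epsilon)\mu+\epsilon\gamma^d$ as $\tau\to0$. By Fatou's lemma, $\mathrm{KL}(\mu|q_\tau)\le2\epsilon$ for some $\tau>0$.

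Approximate the mixing measure of $q_\tau$ weakly by finitely supported measures, and mix in an atom of mass $\epsilon$ at the origin. The resulting densities are at least $\epsilon\phi_{\tau^2}$ and converge pointwise to $(1-\epsilon)q_\tau+\epsilon\phi_{\tau^2}$. A second use of Fatou's lemma gives a mixture with finitely many components, say $J$, whose divergence from $\mu$ is at most $4\epsilon$. By dominated convergence, the divergence is at most $5\epsilon$ on a bounded open set $U$ of values of $(\theta_0,a_{1:J},c_{1:J})$. Neither $J$ nor $U$ depends on $n$ or $h$.

Now shift the $J$ logits in $U$ by $2\log n$, and require $\sum_{k>J}e^{a_k}\le4n$. The last event has prior probability at least $1/2$, by Markov's inequality. The resulting set of parameters has prior mass $e^{-O(\log^2n)}$. On this set the first $J$ components have total weight $1-O(1/n)$, so $\mathrm{KL}(\mu|m_\theta)\le5\epsilon+O(1/n)$.

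Hence $\mathrm{Opt}_\beta\le5\epsilon+O(\log^2n/n)$, and $\epsilon$ is arbitrary. Theorem 3.2(iii) gives $\mathbb E\,\mathrm{TV}(p_h,\nu_\theta)\to0$. Finally, $\mathrm{TV}(\mu,p_h)\to0$ because $\mu$ has a density. ∎

### B.4 Proof of Theorem 4.3(ii)

Here $C$ denotes universal constants, and $\kappa=Ab/(b-1)$. Both claims are trivial for bounded $\omega$, so assume $\omega\ge5$. Put
$$v_0=e^{2h}-1,\qquad v_1=v_0e^{\omega/2},\qquad v=v_0+\tau^2.$$
Then $v_0\le1$, $nv_0^{d/2}=e^{-d\omega}$ and $r^2=dv_1e^{\omega/2}$.

Given $\theta$, the density of $e^h\widehat X$ is $q_\theta=\sum_k\alpha_k\phi_v(\cdot-c_k)$. Let $Y_i=Z_i+\sqrt{v_0}\,G_i$, with standard Gaussians $G_i$ independent of $(\mathbf Z,\theta)$. Define
$$\Phi(\theta)=\frac1n\sum_i\mathbb E_G\log q_\theta(Y_i),\qquad\chi_{ik}=\frac{\alpha_k\phi_v(Y_i-c_k)}{q_\theta(Y_i)}.$$
By (6), $\rho_\beta\propto e^{bn\Phi}\pi$.

**Step 1: the likelihood is nearly maximal.** Partition $\mathbb R^d$ into cubes of side $\sqrt{v_0}$. Let $Q_i$ be the cube containing $Z_i$, and let $n_i$ be the number of training points in it. Consider the event $\mathcal U$ that $\theta_0\le0$, that every $|a_k|\le1$, and that each cube contains as many keys as training points.

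We have $\gamma^d(Q_i)\ge v_0^{d/2}e^{-\|Z_i\|^2-Cd}$. The multinomial formula, with $n!\ge(n/e)^n$ and $j!\le j^j$, gives
$$\log\pi(\mathcal U)\ge-nd\omega-\sum_i\big(\log n_i+\|Z_i\|^2\big)-Cnd.$$
On $\mathcal U$, every weight is at least $e^{-2}/n$. Keeping only the keys in $Q_i$ and applying Jensen's inequality,
$$n\Phi\ge nd\omega+\sum_i\log n_i-Cnd.$$
Since $b>1$, the terms $\log n_i$ make a nonnegative net contribution. By (13),
$$\mathbb E\big[bn\rho_\beta(\Phi)-\mathrm{KL}(\rho_\beta|\pi)\big]=\mathbb E\log\pi(e^{bn\Phi})\ge(b-1)nd\omega-CbAnd.$$
On the other hand, Theorem 3.1 and $\mathrm H(Y_1)\ge\mathrm H(Z_1)\ge-Ad$ give
$$\mathbb E\,\mathrm{KL}(\rho_\beta|\pi)\ge n\,\mathbb E\rho_\beta(\Phi)-And.$$
Combining the last two inequalities,
$$\mathbb E\rho_\beta(\Phi)\ge d\omega-C\kappa d.\tag{16}$$

**Step 2: training points are explained by nearby keys.** Set
$$M_i=\sum_je^{-\|Y_i-Y_j\|^2/(16v_1)},\qquad\bar M=\frac1n\sum_i\log M_i.$$
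Fix $c\in\mathbb R^d$ and let $e_i=e^{-\|Y_i-c\|^2/(8v_1)}$. Then $M_i\ge e_i\sum_je_j$, so $\sum_ie_i^2/M_i\le1$. Integrating over $c$ and using concavity of the logarithm, every probability measure $m$ satisfies
$$\frac1n\sum_i\log\int e^{-\|Y_i-c\|^2/(4v_1)}\,dm(c)\le\bar M-\log n.\tag{17}$$
Since $nv_1^{d/2}\le1$, we have $\mathbb E[M_1|Z_1]\le1+(16\pi)^{d/2}\bar p(Z_1)$ for a probability density $\bar p$. Jensen's inequality and the Donsker–Varadhan inequality give
$$\mathbb E\bar M\le\mathrm{KL}(\mu|\gamma^d)+\log(1+8^{d/2})\le CAd.$$

If $v\ge v_1$, then $q_\theta$ is a mixture of translates of $\phi_{v_1}$. By (17),
$$\frac1n\sum_i\log q_\theta(Y_i)\le d\omega-\frac{d\omega}4+\bar M.$$
If $v<v_1$, Jensen's inequality under the weights $\chi_{ik}$ gives
$$\log q_\theta(Y_i)\le-\frac d2\log(2\pi v)-\sum_k\chi_{ik}\frac{\|Y_i-c_k\|^2}{4v}+\log\sum_k\alpha_ke^{-\|Y_i-c_k\|^2/(4v)}.$$
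Let $S=\frac1n\sum_{i,k}\chi_{ik}\|Y_i-c_k\|^2$. Using $v_0\le v<v_1$ and (17), we obtain in this case
$$\frac1n\sum_i\log q_\theta(Y_i)\le d\omega-\frac S{4v_1}+\bar M.$$
Taking expectations and comparing with (16),
$$\mathbb P(v\ge v_1)\le\frac{C\kappa}\omega,\qquad\mathbb E[S\,\mathbf 1_{v<v_1}]\le C\kappa dv_1.$$
Since $\|Z_i-c_k\|^2\le2\|Y_i-c_k\|^2+2v_0\|G_i\|^2$, Markov's inequality yields
$$\epsilon_1:=\mathbb E\Big[\frac1n\sum_{i,k}\chi_{ik}\mathbf 1_{\|Z_i-c_k\|>r}\Big]\le\frac{C\kappa}\omega+C\kappa e^{-\omega/2}\le\frac{C\kappa}\omega.$$

**Step 3: few keys are far from the data.** A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. So a union $N$ of at most $n$ balls of radius $2r$ satisfies
$$\gamma^d(N)\le(4e^{1-\omega})^{d/2}\le e^{-d\omega/4}.$$
By (13) and (14), $\mu(N)\le\epsilon_2:=8A/\omega$. This proves the claim about a fresh sample. It also shows that each $Z_i$ is *isolated*, meaning farther than $2r$ from all other training points, with probability at least $1-\epsilon_2$.

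Let $F$ be the set of keys farther than $r$ from every training point. Distinct isolated points cannot share a key within distance $r$. There are $n$ keys, so $|F|$ is at most the number of training points that are not isolated or have no key within distance $r$. Hence $\mathbb E|F|\le n(\epsilon_1+\epsilon_2)$.

**Step 4: far keys have little weight.** Let $\varphi(x)=\min(\max(x,0),1)$. The derivative
$$\partial_{a_k}(n\Phi)=\sum_i\mathbb E_G\chi_{ik}-n\alpha_k$$
is bounded, and $F$ does not depend on the logits. Integration by parts in $a_k$ under $\rho_\beta$ gives
$$\mathbb E\Big[\mathbf 1_{k\in F}\Big\{\varphi'(a_k)+\varphi(a_k)\Big(-a_k+b\sum_i\chi_{ik}-bn\alpha_k\Big)\Big\}\Big]=0.$$
Sum over $k$, and use $\varphi'\le1$ and $a_k\varphi(a_k)\ge0$. This yields
$$\mathbb E\sum_{k\in F,\ a_k\ge1}\alpha_k\le\frac{\mathbb E|F|}{bn}+\epsilon_1.$$
For the other keys, let $\bar a=\frac1n\sum_ka_k$. If $a_k<1$, then $\alpha_k\le e^{1-\bar a}/n$. Adding a constant to all logits leaves $\Phi$ unchanged, so under $\rho_\beta$ the variable $\bar a$ has law $\mathrm N(0,1/n)$ and is independent of the keys. Hence
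$$\mathbb E\sum_{k\in F,\ a_k<1}\alpha_k\le e^{3/2}\,\frac{\mathbb E|F|}n.$$
Altogether, $\mathbb E\sum_{k\in F}\alpha_k\le C\kappa/\omega$.

**Step 5: conclusion.** Write $e^h\widehat X=c_k+\sqrt v\,G$, with $k$ drawn from $\alpha$. This point is a copy unless $k\in F$, or $v\ge v_1$, or $\sqrt{v_1}\|G\|>r$. The first two events have probability at most $C\kappa/\omega$. The third has probability at most $dv_1/r^2=e^{-\omega/2}$. ∎

### B.5 Proof of Theorem 4.4

By continuity of $w$, there are $b'>1$ and $h<t_1<t_*<t_2<T$ such that $4\beta w/n\ge b'$ on $[t_1,t_2]$. Fix an integer $K>1/\epsilon$ with $(b'-1)\log K>2$. Let $d=Kn$ and $\varrho_t=e^{t_*-t}\sqrt{2\log n}$.

For $S\subset[d]$, let $\mu_S$ be the uniform mixture of the laws $\mathrm N(\varrho_0\mathbf e_j,\mathrm I_d)$, $j\in S$, where $\mathbf e_j$ are the coordinate vectors. Then $\mu_SP_t$ is the same mixture with $\varrho_t$ in place of $\varrho_0$. Take $\mu=\mu_{[d]}$. The architecture consists of the true score and the scores $s_S$ of $\mu_S$ for $|S|=n$. The prior gives mass $1/2$ to the true score and is uniform on the rest.

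**Step 1: all information is lost near $t_*$.** Fix $S$ with $|S|=n$, and let $k(t)=\mathrm{KL}(\mu_SP_t|p_t)$.

For $t<t_*$, the largest coordinate of a sample identifies its component with probability tending to one. The event that this coordinate lies in $S$ thus has probability $1-o(1)$ under $\mu_SP_t$. By symmetry, it has probability $1/K$ under $p_t$. By data processing,
$$k(t)\ge\log K-o(1),\qquad\mathrm{TV}(\mu_SP_t,p_t)\ge1-1/K-o(1).\tag{18}$$

For $t>t_*$, the density of $\mu_SP_t$ with respect to $\gamma^d$ is $\frac1n\sum_{j\in S}e^{\varrho_tx_j-\varrho_t^2/2}$. Choose $q\in(1,2]$ with $qe^{2(t_*-t)}<1$. For independent centered variables, $\mathbb E|\sum_jU_j|^q\le2\sum_j\mathbb E|U_j|^q$ [vBE65]. Hence
$$\int\Big|\frac{\mu_SP_t}{\gamma^d}-1\Big|^qd\gamma^d\le Cn^{1-q}e^{q(q-1)\varrho_t^2/2}\longrightarrow0.$$
So $\mathrm{TV}(\mu_SP_t,\gamma^d)\to0$. Averaging over $S$ gives $\mathrm{TV}(p_t,\gamma^d)\to0$, in particular at $t=T$. The ratio $\mu_SP_t/p_t$ is at most $K$ and tends to one in $L^1(p_t)$, so $k(t)\to0$.

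**Step 2: the Gibbs measure rejects the true score.** For $Z\sim\mu_S$, the score $s_S$ is the conditional mean of the denoising target. By (5) and Step 1,
$$\frac\beta n\,\mathbb E\Delta(S,Z)=-\frac{4\beta}n\int_h^T\mathscr I(\mu_SP_t|p_t)\,w(t)\,dt\le-b'\big(k(t_1)-k(t_2)\big)\le-b'\log K+o(1).$$
By symmetry, the mean is the same when $Z$ is drawn from any single component in $S$.

Both $s_S$ and $s$ have $\ell^1$ norm at most $2\varrho_0$. On $[h,T]$, we also have $\mathbb E\|s^z(t,X_t^z)\|_\infty\le C(\|z\|_\infty+\sqrt{\log d})$. Therefore $\Delta(S,Z)$ has second moment $O(\log^2n)$.

Condition on the component labels of the training points, and choose a set $S$ of size $n$ containing all of them. By Chebyshev's inequality, with probability tending to one,
$$\beta\widehat{\mathscr E}(S)\le-n\big(b'\log K-\tfrac12\big).$$
There are at most $(eK)^n$ subsets of size $n$. The Gibbs odds of $s_S$ against the true score are therefore at least
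$$(eK)^{-n}e^{n(b'\log K-1/2)}\ge e^{n/2}.$$
So $\theta\sim\rho_\beta$ is a subset model with probability tending to one.

**Step 3: subset models generate badly.** For every subset model $S'$, data processing gives
$$\mathrm{TV}(\nu_{S'},\mu_{S'}P_h)\le\mathrm{TV}(\gamma^d,\mu_{S'}P_T)\to0.$$
Together with (18) at $t=h$, this yields $\mathrm{TV}(p_h,\nu_{S'})\ge1-1/K-o(1)$, uniformly in $S'$ by symmetry. ∎
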